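\documentclass[11pt,a4paper,oneside]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm,amsmath,amssymb,booktabs,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage{sectsty}
\allsectionsfont{\centering\normalfont\scshape}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\M{\mathcal{M}}
\def\U{\mathcal{U}}
\def\He{\mathrm{He}}
\def\diff{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\title{The Value of a Dependent View:\\ Minimax Rates for Multiview Location Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiview clustering models give each view its own partition and make the partitions dependent, in the hope that one view will reveal clusters that overlap in another. We determine how much can be gained in location mixtures. For standard Gaussian kernels, bounded centers, fixed dimensions, and at most $k$ clusters in the target view, the minimax Wasserstein rate for the mixing distribution of that view is $\min_{r\le k}(ns_r^2)^{-1/(4k-2r)}$. Here $s_1=1$, and for $r\ge2$ the number $s_r$ is a lower bound, taken below a small constant, on the $r$th canonical correlation between the cluster label and the other view. The rate moves from the single view value $n^{-1/(4k-2)}$ to $n^{-1/(2k)}$. We also find the rate when the dimension of the target view grows. We then leave the kernel of the target view unspecified, apart from centering and a moment bound. For $k$ univariate clusters with comparable weights and spacings of order $\Delta$, the sample complexity is of order $s_k^{-2}\Delta^{-(2k+2)}$ for locating the clusters and $s_k^{-2}\Delta^{-(2k-2)}$ for counting them. For $k\ge3$ and fixed $s_k>0$, both are of smaller order than a single view requires with a known Gaussian kernel. Finally, for Gaussian kernels in fixed dimensions, the finite product centered Dirichlet process attains the minimax rate up to a logarithmic factor, provided that its truncation level equals $k$ or is suitably penalized.
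\end{abstract}

\section{Introduction}\label{sec:intro}

Subgroups that are hard to see in one type of measurement are often related to subgroups that are easy to see in another. Molecular subtypes of a disease may overlap heavily, for example, while being associated with distinct clinical profiles. The two groupings need not agree, so neither can stand in for the other. This has motivated mixture models with a separate cluster label for each \emph{view} of the data and a joint distribution for the labels \citep{lock2013,gao2020,franzolini2023}. \citet{dombowsky2023} place a prior directly on the contingency table of the labels, through their product centered Dirichlet process (PCDP). In their simulations, the resulting method recovers overlapping clusters that are missed when the views are analyzed separately. They also point out that a misspecified kernel can be expected to produce too many clusters.

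These findings raise basic questions about the whole approach. Does dependence between clusterings change the order of the sample size needed to resolve them, or only a constant? Which feature of the contingency table determines the gain? Can dependence protect against a wrong kernel? We answer these questions for location mixtures.

The benchmark is the theory for a single view. With $n$ observations from a univariate Gaussian mixture with at most $k$ components, the mixing distribution can be estimated in Wasserstein distance at rate $n^{-1/(4k-2)}$, and no faster \citep{heinrich2018,wu2020}. In dimension $d\le n$ the rate is $n^{-1/(4k-2)}+(d/n)^{1/4}$ \citep{doss2023}. Now add a second Gaussian view of fixed dimension, and suppose that the canonical correlations between this view and the label of the first are at least $1=s_1\ge s_2\ge\dots\ge s_k$. For bounded centers and $s_2$ below a small constant, we prove that the minimax rate is
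\begin{equation}\label{eq:rate}
R_n(s)=\min_{1\le r\le k}\left(\frac1{ns_r^2}\right)^{1/(4k-2r)}+\min\left\{\left(\frac dn\right)^{1/4},\left(\frac d{ns_k^2}\right)^{1/2}\right\},
\end{equation}
where $1/0=\infty$. No separation of the centers and no lower bound on the weights are assumed. A single view needs $2k-1$ moments of the data, and each nontrivial canonical correlation removes the need for one of them.

Our second result concerns unknown kernels. One view cannot identify a location mixture with an arbitrary kernel, and even slight misspecification can make the inferred number of components diverge \citep{cai2021}. Consider $k$ univariate clusters with comparable weights and spacings of order $\Delta$, and any centered kernel obeying a moment bound. If $s_k>0$, we show that $k+1$ moments suffice, and that the minimax risk is of order $\min\{\Delta,(s_k\Delta^k\sqrt n)^{-1}\}$. Thus complete ignorance of the shape of the kernel costs one moment. For $k\ge3$ and fixed $s_k>0$, having the second view is worth more than knowing the kernel. We extend this result to multivariate views, find the sample complexity of counting univariate clusters, and show that the condition $s_k>0$ cannot be dropped.

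Several earlier results are related to ours. In array processing, the rank of the amplitude matrix is known to enter the condition for exact identifiability \citep{wax1989}. The closest quantitative result is that of \citet{liu2022} on super-resolution under several illuminations. For separated sources, a known point spread function, and an illumination matrix of full rank, they show that the resolution scales as the $k$th root of a deterministic noise level. This is the analogue of the term $r=k$ in \eqref{eq:rate}. Cross-view covariances were used to find the span of the centers by \citet{chaudhuri2009}. That dependent labels can identify a location mixture with an unknown kernel was discovered by \citet{gassiat2016}, who also proved root-$n$ consistency at a fixed parameter. See \citet{gassiat2022} for a broad extension. Those results do not give the cost of overlap between the clusters, which is our subject.

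Section \ref{sec:gauss} sets up the model and states the result for Gaussian kernels. Section \ref{sec:unknown} treats unknown kernels, and Section \ref{sec:posterior} treats the PCDP posterior. Section \ref{sec:illustrations} works out some consequences, and Section \ref{sec:discussion} describes the limits of the theory. All proofs are in the Supplementary Material that follows the references.

\section{Borrowing Information Across Views}\label{sec:gauss}

\subsection{Multiview Location Mixtures}

We observe $n\ge2$ independent copies of $(X_1,X_2)\in\R^d\times\R^{d_2}$, where
\begin{equation}\label{eq:model}
X_1=\theta_{J_1}+Z_1,\qquad X_2=\xi_{J_2}+Z_2,\qquad \Pr(J_1=j,J_2=l)=p_{jl}.
\end{equation}
The labels take values in $[k]=\{1,\dots,k\}$ and $[\ell]$, with $2\le k\le\ell$. Empty clusters are allowed, so $k$ and $\ell$ are upper bounds. The centers $\theta_j$ and $\xi_l$ lie in the unit balls, and $Z_1$, $Z_2$, and $(J_1,J_2)$ are independent. We take $Z_2\sim\N(0,I)$, and call \eqref{eq:model} a \emph{Gaussian model} if also $Z_1\sim\N(0,I)$. The table $p$ and all centers are unknown. With more than two views, $X_2$ collects all views but the first, and $J_2$ records their joint label.

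The target is the mixing distribution of the first view, $G=\sum_jw_j\delta_{\theta_j}$ with $w_j=\sum_lp_{jl}$. The loss is the Wasserstein distance $W_1(G,G')$, the smallest value of $\E\norm{\theta-\theta'}$ over couplings of $\theta\sim G$ and $\theta'\sim G'$. We treat $k$, $\ell$, and $d_2$ as fixed. Positive constants $c$ and $C$ may depend on them and change from line to line. They do not depend on $n$ or on the parameters, and they do not depend on $d$ except in Section \ref{sec:posterior}.

We measure dependence by the \emph{canonical correlations} $1=\sigma_1\ge\dots\ge\sigma_k\ge0$ between $J_1$ and $X_2$. These are the singular values of the operator $f\mapsto\E[f(J_1)\mid X_2]$ between the two $L^2$ spaces, padded with zeros if some clusters are empty. Independent clusterings give $\sigma_2=0$. If the second view has $\ell$ fixed distinct centers with fixed positive weights, then $\sigma_r$ is within constant factors of the $r$th canonical correlation of the table $p$ itself. In general, $\sigma_r$ also accounts for overlap in the second view.

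\subsection{The Minimax Rate}

For $s=(s_1,\dots,s_k)$ with $s_1=1$, let $\M(s)$ be the class of Gaussian models with $\sigma_r\ge s_r$ for all $r$. Throughout, $s_0>0$ is a small constant depending only on $k$.

\begin{theorem}\label{thm:gauss}
Let $1\le d\le n$, and let $R_n$ be given by \eqref{eq:rate}.
\begin{enumerate}[(a)]
\item There is an estimator $\widehat G$, which uses $k$ and $\ell$ but not the canonical correlations, such that $\E W_1(\widehat G,G)\le CR_n(\sigma)$ under every Gaussian model.
\item If $s_0\ge s_2\ge\dots\ge s_k\ge0$, then
\[
cR_n(s)\le\inf_{\widehat G}\sup_{\M(s)}\E W_1(\widehat G,G)\le CR_n(s).
\]
\item For the same $s$, every estimator that uses only the first view has maximal risk over $\M(s)$ at least $c\{n^{-1/(4k-2)}+(d/n)^{1/4}\}$.
\end{enumerate}
\end{theorem}

Taking $s_2=0$ recovers the rate of \citet{doss2023}. When $s_k$ is a positive constant, the rate is $n^{-1/(2k)}+(d/n)^{1/2}$, so that both terms improve polynomially. The two terms respond to dependence differently. Each canonical correlation can reduce the cost of overlap, whereas only the smallest one can reduce the cost of dimension.

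\subsection{A Moment Comparison Inequality}

The estimator uses the second view through finitely many features. Let $\He_\beta$ denote the multivariate Hermite polynomials, normalized so that $\E\,\He_\beta(\xi+Z_2)=\xi^\beta$. Let $\psi$ be the vector of the $N=\ell^{d_2}$ polynomials with $\beta\in\{0,\dots,\ell-1\}^{d_2}$, listed with the constant $1$ first. Define
\begin{equation}\label{eq:mu}
a_j=\sqrt{w_j}\,\E[\psi(X_2)\mid J_1=j],\qquad A=(a_1,\dots,a_k),\qquad\mu=\sum_{j=1}^k\sqrt{w_j}\,a_j\delta_{\theta_j},
\end{equation}
with $a_j=0$ if $w_j=0$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the singular values of $A$. The features retain a fixed share of every canonical correlation.

\begin{lemma}\label{lem:features}
For all $r\in[k]$, $c\sigma_r\le\lambda_r\le C$.
\end{lemma}

The $\R^N$-valued measure $\mu$ has first coordinate $G$. Write $m_\alpha(\nu)=\int x^\alpha\diff\nu$ for the moments of a measure $\nu$. In a Gaussian model $m_\alpha(\mu)=\E[\He_\alpha(X_1)\psi(X_2)]$, which is estimated by a sample mean. Call $\mu'$ an \emph{$L$-point candidate} if it is an $\R^N$-valued measure carried by $L$ points of the unit ball and its first coordinate $G'$ is a probability measure.

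\begin{prop}\label{prop:compare}
Let $\mu'$ be an $L$-point candidate, let $\lambda_r>0$, and put $m=k+L-r$. If $\norm{m_\alpha(\mu-\mu')}\le\epsilon$ for all $|\alpha|\le m$, then
\[
W_1(G,G')\le C_{L,d}\,(\epsilon/\lambda_r)^{1/m}.
\]
\end{prop}

For $r=1$, $L=k$, and $d=1$ this is the inequality of \citet{wu2020}, whose use of polynomial interpolation we follow. They interpolate a test function at all atoms of both measures. The new step is that $r$ well chosen atoms can be left out. The interpolation error at those atoms is governed by a single polynomial, and the second view supplies $r$ independent linear constraints on its $r$ values.

\section{Unknown Kernels}\label{sec:unknown}

We now let the distribution of $Z_1$ be unknown. Fix $0<b\le b_0$, where $b_0$ is a small constant depending only on $k$. Constants in this section may depend on $b$. For $j\le k$ and $0<\Delta\le1$, let $\U_j(\Delta,s)$ be the class of models \eqref{eq:model} with the following properties, where $s$ is now a scalar.
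\begin{enumerate}[(i)]
\item The first view has exactly $j$ clusters, each of weight at least $b$. Their centers have norm at most $\Delta$ and are at least $b\Delta$ apart.
\item $\E Z_1=0$, and $\E|\langle u,Z_1\rangle|^{2k+2}\le1/b$ for all unit vectors $u$.
\item $\sigma_j\ge s$.
\end{enumerate}
Small $\Delta$ means heavy overlap. The kernel may be skewed, multimodal, or discrete. Centering only fixes the translation that could otherwise be traded between the kernel and the centers.

\subsection{Locating the Clusters}

\begin{theorem}\label{thm:unknown}
Let $0<s\le s_0$ and $0<\Delta\le1$, and put
\[
R_n^*=\min\left\{\Delta,\ \frac{\Delta^{-k}+\sqrt d}{s\sqrt n}\right\}.
\]
The minimax risk $\inf_{\widehat G}\sup_{\U_k(\Delta,s)}\E W_1(\widehat G,G)$ is at most $CR_n^*$. It is at least $cR_n^*$ if $d\le\Delta^{-2k}$, which includes $d=1$, or if $s\ge\Delta$. When $s\ge\Delta$, the lower bound already holds for Gaussian kernels with unknown covariance matrix.
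\end{theorem}

So when $s\ge\Delta$, an arbitrary kernel is no harder to handle than a Gaussian kernel whose covariance must be learned. The reason is algebraic. Let $d=1$, let $\omega(x)=\prod_j(x-\theta_j)$, and let $H_0$ and $H_1$ be the polynomials that are unbiased for $\omega(\theta)$ and $\theta\omega(\theta)$ when evaluated at $\theta+Z_1$. Both have conditional mean zero given $X_2$, and when $\sigma_k>0$ they span all polynomials of degree at most $k+1$ with this property. They are linked by
\[
xH_0(x)-H_1(x)=\sum_{i=1}^k\frac{\kappa_{i+1}}{i!}H_0^{(i)}(x),
\]
where the $\kappa_i$ are the cumulants of the kernel. The derivatives of $H_0$ have distinct degrees, so this is a triangular system for the cumulants. Our proof is a stable version of this calculation.

With a known kernel, partial dependence gives a partial gain. With an unknown kernel, uniform consistency requires all $k$ canonical correlations.

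\begin{prop}\label{prop:rank}
Let $d=1$. There are two models in $\U_k(\Delta,0)$, both with $\sigma_{k-1}\ge c$, that give the same distribution of $(X_1,X_2)$ and have $W_1(G,G')\ge\Delta/(3k)$.
\end{prop}

\subsection{Counting the Clusters}

A multimodal kernel and a mixture of several clusters can look the same in one view. They differ in that only the clusters are associated with the other view. The number of clusters is therefore the rank of a matrix of cross moments, an idea used for nonparametric mixtures by \citet{kasahara2014}. The next result shows that it is optimal under overlap.

\begin{theorem}\label{thm:count}
Let $d=1$, $0<s\le s_0$, and $0<\Delta\le1$. The minimax error probability
\[
\inf_{\widehat K}\max_{j\le k}\sup_{\U_j(\Delta,s)}\Pr(\widehat K\ne j)
\]
is at most $C/(ns^2\Delta^{2k-2})$, and it is at least $1/4$ if $ns^2\Delta^{2k-2}\le c$. For procedures that use only the first view, it is at least $1/4$ if $n\Delta^{4k-4}\le c$, even when the kernel is known to be $\N(0,1)$.
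\end{theorem}

\begin{remark}
The upper bounds in Theorems \ref{thm:gauss}--\ref{thm:count} use the form of the second view only through Lemma \ref{lem:features} and the bound $\E\norm{\psi(X_2)}^2\le C$. With $\lambda_r$ in place of $\sigma_r$, they hold for any $X_2$ such that $Z_1$ is independent of $(J_1,X_2)$, and any fixed finite feature vector that satisfies this bound and begins with $1$. The second view may thus be categorical, or have an unknown kernel of its own.
\end{remark}

\section{Posterior Contraction}\label{sec:posterior}

We return to Gaussian models and now regard $d$ as fixed. The finite PCDP of \citet{dombowsky2023}, with truncation levels $L_1$ and $L_2$, draws an $L_1\times L_2$ table from
\[
p'\mid\rho,q_1,q_2\sim\mathrm{Dir}(\rho\,q_1\otimes q_2),\qquad q_v\sim\mathrm{Dir}(\gamma_v/L_v,\dots,\gamma_v/L_v)\quad(v=1,2),
\]
and draws the centers independently from two base measures. We take $\gamma_1,\gamma_2>0$ and $L_2\ge\ell$ fixed, and let $\rho$ be fixed or have any fixed prior on $(0,\infty)$. The base measures are supported on the unit balls, with densities bounded away from zero there. Write $G'$ for the first marginal of the random mixing measure and $\Pi(\cdot\mid\boldsymbol X)$ for the posterior. Constants may depend on the prior. Set
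\[
\varepsilon_n(L)=\min_{1\le r\le k}\left(\frac{\log n}{n\sigma_r^2}\right)^{1/\{2(k+L-r)\}}.
\]

\begin{theorem}\label{thm:posterior}
Fix $L\ge k$. The following limits hold as $n\to\infty$, uniformly over Gaussian models.
\begin{enumerate}[(a)]
\item If $L_1=L$, then $\E\,\Pi\{W_1(G',G)>C\varepsilon_n(L)\mid\boldsymbol X\}\to0$.
\item Let $L_1$ have prior probabilities proportional to $n^{-BL_1}$ on $[L]$, where $B$ is a sufficiently large constant that does not depend on $k$. Then $\E\,\Pi\{W_1(G',G)>C\varepsilon_n(k)\mid\boldsymbol X\}\to0$.
\end{enumerate}
\end{theorem}

Up to the logarithm, $\varepsilon_n(k)$ is the rate of Theorem \ref{thm:gauss} in fixed dimension, and the posterior attains it without being told the strength or the rank of the dependence. Under independent priors on the two clusterings, the posterior of $G'$ depends only on the first view, so the resulting estimators are subject to Theorem \ref{thm:gauss}(c). The penalty in (b) follows the single view construction of \citet{ohn2023}.

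\section{Illustrations}\label{sec:illustrations}

Table \ref{tab:rates} lists the sample sizes needed to make the worst-case risk a small fixed fraction of $\Delta$. The first three rows come from Theorem \ref{thm:gauss}, whose least favorable models satisfy condition (i) of Section \ref{sec:unknown} at their own scale, so that all rows are comparable. With four clusters, halving their spacing multiplies the required sample size by $2^{14}$ for a single Gaussian view. With a fully dependent second view the factor is $2^8$, or $2^{10}$ if the kernel is unknown.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Kernel & Dependence & Sample size\\
\midrule
Known Gaussian & None & $\Delta^{-(4k-2)}$\\
Known Gaussian & $\sigma_r\ge c$ & $\Delta^{-(4k-2r)}$\\
Known Gaussian & $\sigma_k\ge c$ & $\Delta^{-2k}$\\
Unknown & $\sigma_k\ge c$ & $\Delta^{-(2k+2)}$\\
Unknown & Only $\sigma_{k-1}\ge c$ & $\infty$\\
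\bottomrule
\end{tabular}
\caption{Worst-case sample complexity for $k$ univariate clusters with spacings of order $\Delta$.}
\label{tab:rates}
\end{table}

Quite weak dependence can matter. In fixed dimension, \eqref{eq:rate} improves on the single view rate exactly when $s_r\gg n^{-(r-1)/(4k-2)}$ for some $r\ge2$. For two clusters the rate is $\min\{n^{-1/6},(ns_2^2)^{-1/4}\}$, and the threshold is $s_2\asymp n^{-1/6}$.

Dependence between clusterings is usually summarized by the Rand index. For a $k\times k$ table with uniform margins and canonical correlations $t_1,\dots,t_k$, its population value is
\[
1-\frac2k+2\sum_{j,l}p_{jl}^2=1-\frac2k+\frac2{k^2}\sum_{r=1}^kt_r^2.
\]
It records only the sum of squares, whereas \eqref{eq:rate} depends on how that sum is spread. For large $n$, the guarantee from $k-1$ small correlations is stronger than that from one large correlation when $k\ge3$. This is a reason to report the posterior of the canonical correlations together with that of the Rand index.

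\section{Discussion and Extensions}\label{sec:discussion}

Dependence between clusterings changes the exponent in the rate at which overlapping clusters are learned, and the canonical correlations determine the change in the worst case. When all of them are positive, the second view can also replace a parametric assumption on the kernel.

Several cases are not covered. We assume that the kernel has the same shape in every cluster and that the dimension of the second view is fixed. For unknown kernels we require spacings of a common order, the estimators may use $\Delta$, $b$, and $s$, and we have no matching lower bound when both $d>\Delta^{-2k}$ and $s<\Delta$. We have not studied the computational cost of the estimators. Theorem \ref{thm:posterior} concerns the finite PCDP. We do not know whether the infinite PCDP, or a finite one with a large unpenalized truncation level, attains the rate $\varepsilon_n(k)$. Theorem \ref{thm:unknown} also suggests combining the PCDP with a nonparametric prior on the kernel, and gives the rate against which such a model should be judged.

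\appendix
\section*{Supplementary Material}
\section{Proofs and Additional Results}

The norm of a polynomial is the sum of the absolute values of its coefficients, and $\phi$ is the standard Gaussian density. We use two standard facts. If $\nu$ is a signed measure with $\int e^{\norm x^2/2}\diff|\nu|<\infty$, then $(\nu*\phi)/\phi$ lies in $L^2(\phi)$ and has Hermite expansion $\sum_\alpha m_\alpha(\nu)\He_\alpha/\alpha!$. Hence
\begin{equation}\label{eq:parseval}
\int\frac{(\nu*\phi)^2}\phi=\sum_\alpha\frac{m_\alpha(\nu)^2}{\alpha!}.
\end{equation}
If $Q$ is a probability measure with mean zero and $\int\norm x^2\diff Q\le1$, then Jensen's inequality gives
\begin{equation}\label{eq:jensen}
Q*\phi\ge e^{-1/2}\phi.
\end{equation}

\subsection{Proof of Lemma \ref{lem:features}}

\begin{proof}
The upper bound follows from $\norm A_F^2\le\E\norm{\psi(X_2)}^2\le C$. For the lower bound, take $f:[k]\to\R$, and put $v_j=\sqrt{w_j}f(j)$ and $\nu=\sum_{j,l}f(j)p_{jl}\delta_{\xi_l}$. Let $G_2$ be the distribution of $\xi_{J_2}$, and let $\mathcal I=\{0,\dots,\ell-1\}^{d_2}$. Then
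\[
\norm v^2=\E f(J_1)^2,\qquad Av=(m_\beta(\nu))_{\beta\in\mathcal I},\qquad\E\left\{\E[f(J_1)\mid X_2]^2\right\}=\int\frac{(\nu*\phi)^2}{G_2*\phi}.
\]
Translate both measures so that $G_2$ has mean zero. The atoms now have norm at most $2$, and the moments of $\nu$ indexed by $\mathcal I$ are at most $C\norm{Av}$.

On the support of $\nu$, the $i$th coordinate is a root of a monic polynomial of degree $\ell$ and norm at most $3^\ell$. By induction on $a$, the remainder of $y_i^a$ modulo this polynomial has norm at most $3^{\ell a}$. Thus $|m_\alpha(\nu)|\le C3^{\ell|\alpha|}\norm{Av}$ for every $\alpha$. By \eqref{eq:parseval} and \eqref{eq:jensen}, the integral above is at most $C\norm{Av}^2$. The max-min formula for singular values gives $\sigma_r\le C\lambda_r$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}

\begin{proof}
Constants may depend on $L$ and $d$. We may assume $\epsilon\le\lambda_r$, since $W_1\le2$, and $\epsilon>0$, by taking a limit.

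First we choose the atoms to leave out. Let $V$ be the $k\times r$ matrix of leading right singular vectors of $A$, so that $A^TA\succeq\lambda_r^2VV^T$. By the Cauchy--Binet formula, some set $I$ of $r$ rows has $\det(V_I)^2\ge\binom kr^{-1}$. The singular values of $V_I$ are at most one, so the smallest is at least $|\det V_I|$. Hence the columns of $A$ indexed by $I$ satisfy
\begin{equation}\label{eq:subset}
\norm{A_Iv}\ge c\lambda_r\norm v\qquad\text{for all }v\in\R^I.
\end{equation}

Let $d=1$, and let $\theta_1',\dots,\theta_L'$ carry $\mu'$. The polynomial
\[
\Omega(x)=\prod_{l=1}^L(x-\theta_l')\prod_{j\notin I}(x-\theta_j)
\]
has degree $m$ and norm at most $2^m$. Moreover $\int\Omega\diff(\mu-\mu')=A_Iv$ with $v_j=\sqrt{w_j}\,\Omega(\theta_j)$. By the Cauchy--Schwarz inequality and \eqref{eq:subset},
\begin{equation}\label{eq:omega}
\int|\Omega|\diff G\le\norm v\le C\epsilon/\lambda_r,\qquad\int|\Omega|\diff G'=0.
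\end{equation}

Let $f:\R\to\R$ be $1$-Lipschitz with $f(0)=0$, and let $0<\eta\le1$. Convolution with a smooth density on $[-\eta,\eta]$ gives $f_\eta$ with $|f-f_\eta|\le\eta$ and $|f_\eta^{(i)}|\le C\eta^{1-i}$ for $1\le i\le m$. Let $q$ be the polynomial of degree less than $m$ that interpolates $f_\eta$ at the roots of $\Omega$, counted with multiplicity. Newton's formula shows that $q$ has norm at most $C\eta^{1-m}$. The remainder formula gives $|f_\eta-q|\le C\eta^{1-m}|\Omega|$ on $[-1,1]$. Using \eqref{eq:omega} and $\lambda_r\le C$,
\[
\int f\diff(G-G')\le2\eta+\left|\int q\diff(G-G')\right|+C\eta^{1-m}\int|\Omega|\diff G\le2\eta+C\eta^{1-m}\epsilon/\lambda_r.
\]
Take $\eta=(\epsilon/\lambda_r)^{1/m}$ and apply Kantorovich duality.

For general $d$ we project, as in \citet{doss2023}. Given a bounded number of vectors $z$, a union bound for a uniformly random direction shows that some unit vector $u$ satisfies
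\begin{equation}\label{eq:direction}
|\langle u,z\rangle|\ge c\norm z\qquad\text{for all of them.}
\end{equation}
Apply this to the differences $\theta_j-\theta_l'$. Every coupling of the projections of $G$ and $G'$ on $u$ lifts to a coupling of $G$ and $G'$, whose cost is larger by a factor of at most $1/c$. The projected measures have the same matrix $A$ and moments within $C\epsilon$, so the univariate case applies.
\end{proof}

\subsection{Least Favorable Contingency Tables}\label{sec:tables}

All minimax lower bounds use one construction. Fix $k$ distinct centers $\xi_1,\dots,\xi_k$ on the first coordinate axis, and let $J_2$ be uniform on $[k]$. Gaussian densities with distinct centers are linearly independent, so there is $c_*\in(0,1]$ such that $\norm{\E[g(J_2)\mid X_2]}_2\ge c_*\norm{g(J_2)}_2$ for all $g$. Let $g_1=1,g_2,\dots,g_k$ be an orthonormal basis for the uniform distribution on $[k]$.

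Let $U$ be a random variable with $j\le k$ values, which will index the clusters of the first view. Let $h_1=1,h_2,\dots,h_j$ be its orthonormal polynomials, with $h_r$ of degree $r-1$. Given $t_1=1$ and $t_2,\dots,t_j\ge0$, define the table by
\begin{equation}\label{eq:table}
\Pr(U=u,J_2=l)=\frac{\Pr(U=u)}k\sum_{r=1}^jt_rh_r(u)g_r(l).
\end{equation}
We use only finitely many distributions for $U$, all determined by $k$. So there is $t_0\in(0,1]$ such that the sum in \eqref{eq:table} is at least $1/2$ whenever $t_2,\dots,t_j\le t_0$. We set $s_0=2^{-k}c_*t_0$, which ensures this below. The table has the stated margins, and $\E[h_r(U)\mid J_2]=t_rg_r(J_2)$. Therefore
\begin{equation}\label{eq:sigma}
\sigma_r\ge c_*\min_{i\le r}t_i.
\end{equation}

Let $X_1=W+Z$. Here $W$ is a function of $U$ and possibly of further independent randomness, and $Z\sim\N(0,I)$ is independent of everything else. Define the signed measures $\nu_r=t_r\E[h_r(U)\delta_W]$, with $\nu_r=0$ for $r>j$.

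\begin{lemma}\label{lem:chi}
Consider two such models, in each of which $\E W=0$, $\E\norm W^2\le1$, and $\E e^{\norm W^2/2}<\infty$. The divergence between the two distributions of $(X_1,X_2)$ satisfies
\[
\chi^2\le4\sum_{r=1}^k\sum_\alpha\frac{m_\alpha(\nu_r-\nu_r')^2}{\alpha!}.
\]
\end{lemma}

\begin{proof}
By data processing it suffices to consider $(X_1,J_2)$, whose density is $k^{-1}\sum_rg_r(l)(\nu_r*\phi)(x)$. In the second model this is at least $(2k)^{-1}\nu_1'*\phi\ge(2k)^{-1}e^{-1/2}\phi$, by \eqref{eq:jensen}. Sum over $l$ using the orthonormality of the $g_r$, and apply \eqref{eq:parseval}.
\end{proof}

We combine this with two standard tools \citep[Chapter 2]{tsybakov2009}. \emph{Le Cam's method}: if $\chi^2\le1/(4n)$, then every test between the two models has an error probability of at least $1/4$, and every estimator has risk at least $W_1(G,G')/4$ under one of them. \emph{Fano's method}: suppose that $M\ge16$ models have targets at least $\tau$ apart, and that each has $\chi^2\le(\log M)/(4n)$ from a common reference model. Then the minimax risk is at least $\tau/4$.

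\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}
\emph{Upper bound.} Split the sample in half. Let $D$ be the $d\times k$ matrix with columns $\sqrt{w_j}\,\theta_j$. On the first half, form the sample versions $\widehat\Sigma$ and $\widehat\Gamma$ of
\[
\Sigma=\E[X_1X_1^T]=I+DD^T,\qquad\Gamma=\E[X_1\psi(X_2)^T]=DA^T.
\]
Let $\mathsf P$ project onto the span of the columns of $\widehat\Gamma$ and the $\min(k,d)$ leading eigenvectors of $\widehat\Sigma$. This space has dimension at most $N+k$. Put $e=\norm{(I-\mathsf P)D}_F$, so that $G$ is within $W_1$ distance $e$ of its projection.

Since $(I-\mathsf P)\widehat\Gamma=0$, we have $\lambda_ke\le\norm{(I-\mathsf P)DA^T}_F\le\lVert\widehat\Gamma-\Gamma\rVert_F$. A variance calculation and Lemma \ref{lem:features} give
\begin{equation}\label{eq:subspace}
\E e\le C\{d/(n\sigma_k^2)\}^{1/2}.
\end{equation}
The other bound on $e$ is the principal components step of \citet{doss2023}. If $u$ is a unit vector with $\mathsf Pu=0$, Weyl's inequality gives $u^T\widehat\Sigma u\le1+\lVert\widehat\Sigma-\Sigma\rVert$, and so $\norm{D^Tu}^2\le2\lVert\widehat\Sigma-\Sigma\rVert$. Thus $e^2\le2k\lVert\widehat\Sigma-\Sigma\rVert$. For independent vectors with bounded sub-Gaussian norm and $d\le n$, the sample second moment matrix satisfies $\E\lVert\widehat\Sigma-\Sigma\rVert\le C(d/n)^{1/2}$ in operator norm \citep[Remark 5.40]{vershynin2012}. Hence $\E e\le C(d/n)^{1/4}$.

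Condition on the first half. In orthonormal coordinates on the range of $\mathsf P$, the remaining observations follow a Gaussian model of bounded dimension, with centers $\mathsf P\theta_j$ and the same matrix $A$. Estimate its moments $m_\alpha(\mu)$, $|\alpha|\le2k-1$, by sample means. Choose a $k$-point candidate whose moments are closest to these estimates, up to $1/n$. This can be done measurably by using a countable dense set of candidates. Let $\widehat G$ be its first coordinate. By the triangle inequality, the moment error $\epsilon$ of this candidate satisfies $\E\epsilon\le Cn^{-1/2}$. Proposition \ref{prop:compare}, Lemma \ref{lem:features}, and Jensen's inequality give, for every $r$,
\[
\E W_1(\widehat G,G)\le\E e+C(n\sigma_r^2)^{-1/(4k-2r)}.
\]
This proves (a) and the upper bound in (b).

\emph{Lower bound, first term.} Let $Y\sim\mathrm{Binomial}(2k-1,1/2)$. Let $U$ and $U'$ have the distributions of $2Y/(2k-1)-1$ given that $Y$ is even and odd, respectively. Each has $k$ values in $[-1,1]$, and the supports are $2/(2k-1)$ apart. Differences of order $2k-1$ annihilate polynomials of lower degree, so $U$ and $U'$ share their moments up to order $2k-2$. In particular, both have mean zero, and they have the same orthonormal polynomials $h_1,\dots,h_k$.

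Use \eqref{eq:table} with $t_r=s_r/c_*$ for $r\ge2$, and let $W$ be $\eta U$ or $\eta U'$ along the first axis, where $\eta\le1$. Both models belong to $\M(s)$ by \eqref{eq:sigma}, and $W_1(G,G')\ge c\eta$. The $i$th moment of $\nu_r-\nu_r'$ is
\[
t_r\eta^i\left\{\E[h_r(U)U^i]-\E[h_r(U')(U')^i]\right\}.
\]
It vanishes for $i<2k-r$ and is at most $2t_r\eta^i$ in absolute value otherwise. Lemma \ref{lem:chi} gives $\chi^2\le C\sum_rs_r^2\eta^{4k-2r}$. Le Cam's method applies with $\eta=c\min_r(ns_r^2)^{-1/(4k-2r)}$.

\emph{Lower bound, second term.} Keep $U$ and its table. Let $u_0$ be the first coordinate vector, and take
\begin{equation}\label{eq:fano}
W=\eta Uu_0+\tau h_k(U)v,
\end{equation}
where $v$ is a unit vector orthogonal to $u_0$, $0\le\eta\le1/2$, and $0<\tau\le c$. The reference model has $\tau=0$. In coordinates beginning with $u_0$ and $v$, the nonzero moments of $\nu_r-\nu_r'$ are among
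\[
t_r\eta^i\tau^{i'}\E[h_r(U)U^ih_k(U)^{i'}],\qquad i\ge0,\quad i'\ge1.
\]
For $(i,i')=(0,1)$ this vanishes unless $r=k$. Lemma \ref{lem:chi} therefore gives
\begin{equation}\label{eq:fanochi}
\chi^2\le C\tau^2(s_k^2+\eta^2+\tau^2).
\end{equation}
For $d$ above a constant $d_0$, there are $M\ge\max(16,e^{cd})$ choices of $v$ with pairwise inner products at most $1/2$ in absolute value, as one sees by drawing random sign vectors. The corresponding targets are at least $c\tau$ apart, because the distance to the span of $u_0$ and $v$ is a $1$-Lipschitz function. Fano's method applies with $\eta=0$ and $\tau$ a small multiple of the second term of \eqref{eq:rate}. For $d\le d_0$, the second term is at most $Cn^{-1/4}$, while the first is at least $n^{-1/(2k)}\ge n^{-1/4}$. This proves (b).

In both constructions the distribution of $X_1$ does not depend on $t_2,\dots,t_k$. Its divergences thus obey the bounds above with $s_2=\dots=s_k=0$, which proves (c).
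\end{proof}

\subsection{Proof of Theorem \ref{thm:unknown}}

We first prove a stability estimate. For a candidate $\mu'$ and a noise variable $Z_1'$, define the \emph{observed moments} $\int\E(x+Z_1')^\alpha\diff\mu'(x)$. For the true pair $(\mu,Z_1)$ these equal $\E[X_1^\alpha\psi(X_2)]$.

\begin{lemma}\label{lem:stable}
Let $d\le N$, and let the true model belong to $\U_k(\Delta,s)$. Let $\mu'$ be a $k$-point candidate whose first coordinate satisfies condition (i) with $j=k$, and let $Z_1'$ satisfy condition (ii). If the observed moments of the two pairs differ by at most $\epsilon$ for all $|\alpha|\le k+1$, then $W_1(G,G')\le C\epsilon/(s\Delta^k)$.
\end{lemma}

\begin{proof}
Put $\zeta=\epsilon/(s\Delta^{k+1})$. Since $W_1\le2\Delta$, we may assume that $\zeta$ is below a small constant. It suffices to show that, for a suitable labeling,
\begin{equation}\label{eq:match}
\norm{\theta_j-\theta_j'}\le C\Delta\zeta,\qquad|w_j-w_j'|\le C\zeta\qquad(j\in[k]).
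\end{equation}

Let $d=1$, and label both sets of centers in increasing order. On polynomials of degree at most $k+1$, define $Tf(x)=\E f(x+Z_1)$, and define $T'$ from $Z_1'$ in the same way. Each is a power series in the derivative operator, with constant term one, no linear term, and bounded coefficients. The same is then true of their inverses. Comparing the observed expectations of the polynomial $(T')^{-1}f$ gives
\begin{equation}\label{eq:transfer}
\norm{\int T(T')^{-1}f\diff\mu-\int f\diff\mu'}\le C\epsilon\norm f,
\end{equation}
where $\norm f$ is the norm of $f$ as a polynomial in $x$.

Change variables to $y=x/\Delta$, and let $\partial$ denote differentiation in $y$. The centers become points $y_j$ and $y_j'$ of $[-1,1]$, and each set is $b$-separated. Write $T(T')^{-1}=S(\partial)$, where $S(t)=1+S_2t^2+\dots+S_{k+1}t^{k+1}$. At this stage the $S_i$ are not known to be bounded. Let $\omega(y)=\prod_j(y-y_j)$ and $\widetilde\omega(y)=\prod_j(y-y_j')$, and set
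\[
F_0=S(\partial)\widetilde\omega,\qquad F_1=S(\partial)(y\widetilde\omega).
\]
Both $\widetilde\omega$ and $y\widetilde\omega$ vanish on the support of $\mu'$, and their norms as polynomials in $x$ are at most $C\Delta^{-k-1}$. By \eqref{eq:transfer}, $\lambda_k\ge cs$, and $w_j\ge b$,
\begin{equation}\label{eq:values}
|F_0(y_j)|+|F_1(y_j)|\le C\zeta\qquad(j\in[k]).
\end{equation}

From now on, norms refer to polynomials in $y$. By Lagrange interpolation, a polynomial of degree less than $k$ whose values at the $y_j$ are $O(\zeta)$ has norm $O(\zeta)$. As $F_0$ is monic of degree $k$, \eqref{eq:values} gives $\norm{F_0-\omega}\le C\zeta$. In particular $F_0$ has bounded norm.

Let $\dot S$ be the derivative of $S$, and write $\dot S/S=\sum_{i=1}^k\Lambda_it^i$ modulo $t^{k+1}$. There is no constant term because $S$ has no linear term. The product rule gives $S(\partial)(yf)=yS(\partial)f+\dot S(\partial)f$, and hence
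\[
F_1-yF_0=\sum_{i=1}^k\Lambda_i\,\partial^iF_0.
\]
The right side has degree less than $k$, so by \eqref{eq:values} its norm is at most $C\zeta$. The polynomial $\partial^iF_0$ has degree $k-i$, leading coefficient $k!/(k-i)!$, and bounded norm. Reading off the coefficients of $y^{k-1},\dots,y^0$ in turn gives $|\Lambda_i|\le C\zeta$ for all $i$. Since $S=\exp\{\sum_i\Lambda_it^{i+1}/(i+1)\}$ modulo $t^{k+2}$, we obtain $|S_i|\le C\zeta$ for $2\le i\le k+1$.

It follows that $\norm{F_0-\widetilde\omega}\le C\zeta$, and so $|\widetilde\omega(y_j)|\le C\zeta$. All but the nearest root of $\widetilde\omega$ are at least $b/2$ from $y_j$, so the nearest is within $C\zeta$. For small $\zeta$ this matching is one-to-one and preserves order. Thus $|y_j-y_j'|\le C\zeta$. Next let $f_j$ be the Lagrange polynomial of degree $k-1$ with $f_j(y_i')=\mathbf 1_{i=j}$. Then $S(\partial)f_j(y_i)=\mathbf 1_{i=j}+O(\zeta)$. The first coordinate of \eqref{eq:transfer} gives $|w_j-w_j'|\le C\zeta+C\epsilon\Delta^{1-k}\le C\zeta$. This proves \eqref{eq:match} for $d=1$.

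For $d>1$, choose $u$ satisfying \eqref{eq:direction} for all differences $\theta_i-\theta_j$ and $\theta_i'-\theta_j'$. Label both sets of centers by their order along $u$. For every unit vector $v$ within a small constant of $u$, the projections on $v$ have the same order and are $c\Delta$-separated. The univariate case, with a smaller $b$, gives the bound on the weights and $|\langle v,\theta_j-\theta_j'\rangle|\le C\Delta\zeta$ for all such $v$. This implies \eqref{eq:match}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
\emph{Upper bound.} Split the sample, and let $\mathsf P$ project onto the column space of $\widehat\Gamma$ alone. The proof of \eqref{eq:subspace} used only that $Z_1$ is centered, independent of $(J_1,X_2)$, and has $\E\norm{Z_1}^2\le Cd$. As $w_j\ge b$, the quantity $e'=\max_j\norm{\theta_j-\mathsf P\theta_j}$ satisfies $\E e'\le C\sqrt d/(s\sqrt n)$.

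On the second half, estimate the observed moments of the projected data up to order $k+1$. Fit them as before, over pairs $(\mu',Z_1')$ in the range of $\mathsf P$ that satisfy (i) and (ii) with $b/2$ in place of $b$. If there is no such pair, return $\delta_0$. On the event $e'\le b\Delta/4$, the projected true pair is eligible. The moment error then has conditional mean at most $Cn^{-1/2}$ by (ii), and Lemma \ref{lem:stable} bounds the conditional risk by $e'+C/(s\Delta^k\sqrt n)$. Off this event the loss is at most $2\Delta\le8e'/b$. The loss never exceeds $2\Delta$, so the risk is at most $CR_n^*$.

\emph{Lower bound.} Let $U$ have the $k$-point Gauss--Hermite distribution, which shares its moments up to order $2k-1$ with $\N(0,1)$. This distribution also underlies the lower bound of \citet{wu2020} for an unknown variance. Its orthonormal polynomials are $h_r=\He_{r-1}/\sqrt{(r-1)!}$. Let $U'$ be an independent copy of $U$, let $\eta=c_0\Delta$ for a small $c_0$ depending only on $k$, and let $t=2^{k-1}s/c_*$.

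For $a,a'\in[1,2]$, define a model by the table \eqref{eq:table} with $t_r=ta^{1-r}$ for $r\ge2$, together with
\[
\theta_{J_1}=\eta aUu_0,\qquad Z_1=\eta a'U'u_0+Z.
\]
It belongs to $\U_k(\Delta,s)$ by \eqref{eq:sigma}, if $b_0$ is small. Here $W=\eta(aU+a'U')u_0$. For $r\ge2$, the $i$th moment of $\nu_r$ along $u_0$ is $t\eta^iQ_{ri}(a,a')$, and for $r=1$ it is $\eta^iQ_{1i}(a,a')$, where
\[
Q_{ri}(a,a')=a^{1-r}\,\E[h_r(U)(aU+a'U')^i].
\]
If $i\le2k-r$, the integrand has degree at most $2k-1$ in each variable, so $U$ and $U'$ may be replaced by independent standard Gaussians. Then $Q_{ri}(a,a')/i!$ is the coefficient of $z^i$ in
\[
\frac{z^{r-1}}{\sqrt{(r-1)!}}\exp\left\{\frac{(a^2+(a')^2)z^2}2\right\},
\]
which is symmetric in $a$ and $a'$. For every $i\ge1$, differentiation gives $|Q_{ri}(a,a')-Q_{ri}(a',a)|\le C^i\sqrt{i!}\,|a-a'|$, with $C$ depending only on $k$.

Compare $(a,a')=(1,1+\tau)$ with $(1+\tau,1)$, where $0<\tau\le1$. The measures $\nu_1$ coincide, because $U$ and $U'$ are exchangeable. For $2\le r\le k$, the moments of $\nu_r$ agree up to order $2k-r\ge k$. For small $c_0$, Lemma \ref{lem:chi} gives
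\[
\chi^2\le C\tau^2s^2\Delta^{2k+2}.
\]
The test function $\norm x$ shows that $W_1(G,G')\ge\eta\tau\E|U|$. Le Cam's method with $\tau=c\min\{1,(s\Delta^{k+1}\sqrt n)^{-1}\}$ gives the lower bound $c\min\{\Delta,(s\Delta^k\sqrt n)^{-1}\}$. This is of the order of $R_n^*$ if $d\le\Delta^{-2k}$ or $d\le d_0$.

Now suppose that $s\ge\Delta$. Repeat the argument with $U'\sim\N(0,1)$, so that the kernels are Gaussian. The symmetry for $i\le2k-r$ and the derivative bound remain valid. The only change is that the measures $\nu_1$ agree merely up to order $2k-1$. This adds $C\tau^2\Delta^{4k}\le C\tau^2s^2\Delta^{2k+2}$ to $\chi^2$, so the same lower bound holds. For $d>d_0$, also use the Gaussian models \eqref{eq:fano}, with $s_2=\dots=s_k=s$, $\eta=\Delta/2$, and $\tau=c\min\{\Delta,\sqrt d/(s\sqrt n)\}$. They belong to $\U_k(\Delta,s)$, and \eqref{eq:fanochi} gives $\chi^2\le C\tau^2s^2$. Fano's method bounds the risk below by $c\tau$. The larger of the two lower bounds is at least $cR_n^*$.
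\end{proof}

\subsection{Proof of Proposition \ref{prop:rank}}

\begin{proof}
Let $J_2$ be uniform on $[k-1]$, with the centers $\xi_l$ of Section \ref{sec:tables}. Independently, let $Y\sim\mathrm{Bernoulli}(1/3)$, $Y'\sim\mathrm{Bernoulli}(2/3)$, and $Z\sim\N(0,1)$. Set
\[
X_1=\frac\Delta k\left(J_2+Y-\frac13+Y'-\frac23\right)+Z.
\]
This is a model of the form \eqref{eq:model} with $J_1=J_2+Y$, centers $\Delta(j-1/3)/k$, and noise $\Delta(Y'-2/3)/k+Z$. It is also one with $J_1=J_2+Y'$, centers $\Delta(j-2/3)/k$, and noise $\Delta(Y-1/3)/k+Z$. Both satisfy (i) and (ii) for small $b_0$. Both tables are bidiagonal of rank $k-1$ and do not depend on $\Delta$, so $\sigma_{k-1}\ge c$. The two sets of centers are $\Delta/(3k)$ apart.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}

\begin{proof}
Under a model in $\U_j(\Delta,s)$,
\[
H=\E\left[(1,X_1,\dots,X_1^{k-1})^T\psi(X_2)^T\right]=TV\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_j})A^T.
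\]
Here $A$ is restricted to the $j$ nonempty clusters, $V$ is the $k\times j$ Vandermonde matrix of their centers, and $T$ is a unit lower triangular matrix with bounded entries formed from the moments of $Z_1$. The inverse of the top $j\times j$ block of $V$ consists of coefficients of Lagrange polynomials, which are at most $C\Delta^{1-j}$. By Lemma \ref{lem:features}, $H$ has rank $j$ and its $j$th singular value is at least $c_1s\Delta^{k-1}$ for a constant $c_1$. The sample version satisfies $\E\lVert\widehat H-H\rVert_F^2\le C/n$. Let $\widehat K$ count the singular values of $\widehat H$ above $c_1s\Delta^{k-1}/2$. The inequalities of Weyl and Markov give the upper bound.

For the lower bound, let $U$ and $U'$ be independent Gauss--Hermite variables with $k$ and $k-1$ points. Put $\eta=c_0\Delta$ and $W=\eta(U+U')$. In the first model the centers are the values of $\eta U$, and $\eta U'$ is part of the noise. In the second model the roles are exchanged. Use \eqref{eq:table} in each, with all coefficients after the first equal to $s/c_*$. The models belong to $\U_k(\Delta,s)$ and $\U_{k-1}(\Delta,s)$, and their measures $\nu_1$ coincide.

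Let $i\le k-2$. For $2\le r\le k-1$, the expectations of $h_r(U)(U+U')^i$ and $h_r(U')(U+U')^i$ involve degrees at most $2k-4$. They take their Gaussian values and are therefore equal. For $r=k$, we have $\E[h_k(U)(U+U')^i]=0$ by orthogonality, and $\nu_k'=0$. Lemma \ref{lem:chi} gives $\chi^2\le Cs^2\Delta^{2k-2}$, and Le Cam's method applies.

For the last claim, keep the same tables and centers, and let the noise be $\N(0,1)$. The variables $U$ and $U'$ share their moments up to order $2k-3$. By \eqref{eq:parseval} and \eqref{eq:jensen}, the two distributions of $X_1$ have $\chi^2\le C\Delta^{4k-4}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:posterior}}

\begin{proof}
We use the prior mass and testing approach of \citet{ghosal2000}, with one test based on moments. Let $P_0$ be the true model, and let $\mathcal L(P)$ be the likelihood ratio of a model $P$ to $P_0$ for the whole sample. All bounds hold for large $n$, uniformly in $P_0$.

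\emph{Denominator.} Fix a level $L_1$ with $k\le L_1\le L$, and pad the true table $p$ with zeros. Let $\mathcal B$ consist of the models whose first $k$ and $\ell$ centers are within $n^{-2}$ of the true ones, and whose table is $(1-n^{-2})p+n^{-2}u$ for a probability table $u$ with entries at least $1/(2L_1L_2)$. With prior probability bounded away from zero, all Dirichlet parameters $\rho q_{1j}q_{2l}$ lie in a fixed compact subset of $(0,\infty)$. On that event the Dirichlet density on these tables is at least $n^{-C}$. Their volume and the prior probability of the centers are also at least $n^{-C}$. So $\Pi(\mathcal B\mid L_1)\ge n^{-a}$, where $a$ can be chosen to work for all $k\le L_1\le L$.

For $P\in\mathcal B$, the total variation distance between $P^n$ and $P_0^n$ is at most $C/n$. The same holds for the prior average of $P^n$ over $\mathcal B$. The likelihood ratio of that average is therefore below $1/2$ with $P_0$-probability at most $2C/n$. Hence, with probability tending to one,
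\begin{equation}\label{eq:denominator}
\int\mathcal L(P)\diff\Pi(P\mid L_1)\ge n^{-a}/2.
\end{equation}

\emph{Test.} Let $m(P)$ collect $\E_P[\He_\alpha(X_1)\psi(X_2)]$ for $|\alpha|\le2L-1$, and let $\widehat m$ be its sample version. The summands have moments of every order that are bounded uniformly over models with centers in the unit balls. Truncate them at $n^{1/4}$ and apply Bernstein's inequality. This shows that for every $a'$ there is a constant $K$ such that, with $\epsilon=K(\log n/n)^{1/2}$,
\[
P^n\{\norm{\widehat m-m(P)}>\epsilon\}\le n^{-a'}\qquad\text{for all such }P.
\]
Let $E=\{\norm{\widehat m-m(P_0)}\le\epsilon\}$ and $\mathcal F=\{P:\norm{m(P)-m(P_0)}>2\epsilon\}$. Then $P_0^n(E)\to1$, and by Fubini's theorem,
\begin{equation}\label{eq:numerator}
\E\left[\mathbf 1_E\int_{\mathcal F}\mathcal L(P)\diff\Pi(P)\right]=\int_{\mathcal F}P^n(E)\diff\Pi(P)\le n^{-a'}.
\end{equation}

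For (a), take $a'=a+1$. Then \eqref{eq:denominator} and \eqref{eq:numerator} give $\E\,\Pi(\mathcal F\mid\boldsymbol X)\to0$. Each $P$ defines an $L$-point candidate through \eqref{eq:mu}. Outside $\mathcal F$, Proposition \ref{prop:compare} and Lemma \ref{lem:features} give $W_1(G',G)\le C\varepsilon_n(L)$.

For (b), let $B\ge a+1$, and let $\pi_k\ge n^{-BL}$ be the prior probability that $L_1=k$. By \eqref{eq:denominator}, the posterior denominator is at least $\pi_kn^{-a}/2$ with probability tending to one. The numerator for the event $L_1>k$ has expectation at most $Ln^{-B}\pi_k$, so this event has vanishing posterior probability. So does $\mathcal F$, if we take $a'=a+BL+1$. Every remaining model defines a $k$-point candidate, and Proposition \ref{prop:compare} gives $W_1(G',G)\le C\varepsilon_n(k)$.
\end{proof}

\end{document}
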